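# Forecasting with short panels and common factors: Parameter heterogeneity as a substitute for time

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a short dynamic panel can be forecast when its units share latent common factors. Each unit follows a stationary first-order vector autoregression with Gaussian idiosyncratic errors and bounded random coefficients whose joint distribution is unknown. The number of factors is known, $T$ is fixed above an explicit threshold, and $N\to\infty$. If the autoregressive roots exposed to the factors are spread over an interval, the cross-section reveals the factors at order $\ln N$ dates before the sample begins. A feasible forecast then attains the mean squared forecast error of an oracle that knows the distribution of the coefficients, the law of the factors, and their infinite history. This holds for every stationary factor process with finite fourth moments and uniformly nondegenerate conditional distributions. For Gaussian autoregressive factors the regret is $O(1/\ln N)$. When the mean loading is nonzero, this order cannot be improved in the worst case, and in a panel AR(1) with finitely many distinct autoregressive coefficients the worst-case regret stays bounded away from zero.

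## 1 Introduction

The case for forecasting with a panel is that many units can make up for few periods. Pesaran, Pick and Timmermann (2024) quantify this for a fixed time dimension $T$ and a large cross-section $N$. Pooling reduces estimation error, and parameter heterogeneity determines what pooling costs. Their theory treats the units as independent, and they leave the case of strong common factors open.

Common factors appear to remove the advantage of a large $N$. A panel of length $T$ contains only $T$ realizations of an aggregate shock. The average of these realizations contaminates every estimated intercept, and $T$ observations do not suffice to learn how the shock evolves. One would therefore expect a component of estimation uncertainty that no amount of pooling can eliminate.

In this paper we show that this expectation is correct when dynamics are homogeneous and wrong when they are sufficiently heterogeneous. Consider the stationary model $y_{it}=\alpha_i+\beta_iy_{i,t-1}+\lambda_if_t+\varepsilon_{it}$. Its first observation is

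$$
y_{i1}=\frac{\alpha_i}{1-\beta_i}+\lambda_i\sum_{k\ge0}\beta_i^kf_{1-k}+\sum_{k\ge 0}\beta_i^k\varepsilon_{i,1-k}.
$$

Each unit thus measures, with noise, the generating function of the factor's history at the point $\beta_i$. If the $\beta_i$ fill an interval, the values of this function determine the whole history. The difficulty is that, with $T$ fixed, no unit's coefficients can be estimated consistently, their joint distribution is unknown, and the factor is never observed.

We work with unit-specific first-order vector autoregressions, which allow for weakly exogenous predictors and correlated heterogeneity. Idiosyncratic errors are Gaussian, coefficients are bounded, the number of factors is known, and the processes have run since the infinite past. The factors are stationary, with finite fourth moments and nondegenerate conditional distributions. The threshold on $T$ is 14 for the model above. Our heterogeneity condition requires the roots exposed to the factors to be spread over an interval.

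We first show that the factors can be estimated, with polynomially small error, at order $\ln N$ presample dates (Proposition 1). We then construct a panel forecast whose regret is essentially no larger than the error of a time-series predictor applied to an observed factor series of that length (Proposition 2). Our main result follows: a single feasible forecast attains, as $N\to\infty$, the mean squared forecast error (MSFE) of the oracle that knows the coefficient distribution, the law of the factors, and their entire past (Proposition 3). No forecast can do better than this oracle, so the result identifies the limit of panel forecasting in this model.

Finally, we establish two converses, both informative when the mean loading is nonzero. The cross-section is worth no more than order $\ln N$ periods, so the minimax regret for Gaussian autoregressive factors is of exact order $1/\ln N$ (Proposition 4). In a panel AR(1) with finitely many distinct coefficients, each value $\beta$ is worth at most $(1+\beta)/(1-\beta)$ periods for learning the mean of serially independent Gaussian factors, however many units share it (Proposition 5).

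**Related literature.** Empirical Bayes methods for short dynamic panels are developed by Gu and Koenker (2017) and Liu, Moon and Schorfheide (2020). The closest contribution is Song, Lee and Ng (2026), who allow heterogeneous intercepts, slopes, variances and dynamics, and give conditions for regret consistency. These papers treat units as independent. Han and Zhang (2026) allow correlation in a Gaussian sequence model, with an oracle that uses one coordinate at a time.

Factor-based forecasts (Stock and Watson, 2002) and estimators of heterogeneous dynamic panels with factors (Chudik and Pesaran, 2015) let $T$ grow. With $T$ fixed, the usual approach is to condition on the common shocks or to treat their in-sample values as parameters (Andrews, 2005; Ahn, Lee and Schmidt, 2013). Hahn, Kuersteiner and Mazzocco (2020) supplement the cross-section with a long time series. We know of no earlier result in which a panel of fixed length suffices to forecast latent factors of unknown law optimally.

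That heterogeneous autoregressions retain long histories of common shocks is central to Granger's (1980) work on aggregation. In neuroscience, Shankar and Howard (2012) use leaky integrators with different, known decay rates to store and invert the Laplace transform of an input. Our problem has the same mechanism, but the decay rates, loadings and intercepts are latent and arbitrarily dependent. We handle this with a quantitative version of the Laplace transform argument for identifying mixtures of exponential families (Barndorff-Nielsen, 1965). The final time-series step uses known ideas from universal prediction (Ornstein, 1978; Algoet, 1994; Cesa-Bianchi and Lugosi, 2006).

**Outline.** Section 2 sets out the model. Section 3 estimates the presample factors. Section 4 contains the results on forecast accuracy, and Section 5 concludes. All proofs are in the Mathematical appendix.

## 2 Setup and assumptions

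### 2.1 Panel regression model

Let $z_{it}=(y_{it},x_{it}')'\in\mathbb R^q$ contain the outcome and $q-1\ge0$ predictors. The model is

$$
z_{it}=a_i+\Phi_iz_{i,t-1}+\Lambda_if_t+u_{it},\tag{1}
$$

where $f_t\in\mathbb R^r$, $r\geq1$, is latent and $u_{it}$ has covariance matrix $\Omega_i$. Writing $\alpha_i$, $\beta_i'$ and $\lambda_i'$ for the first rows of $a_i$, $\Phi_i$ and $\Lambda_i$, the equation for the outcome is

$$
y_{it}=\alpha_i+\beta_i'z_{i,t-1}+\lambda_i'f_t+\varepsilon_{it}.
$$

The predictors may respond to past outcomes and to the factors, and they may be correlated with the coefficients. We observe $z_i=(z_{i1}',\ldots,z_{iT}')'$ for $i=1,\ldots,N$, with $N\ge2$, and forecast $y_{i,T+1}$.

**Notation.** We write $\vartheta_i=(a_i,\Phi_i,\Lambda_i,\Omega_i)$, and $f=(f_t)_{t\le T}$ for the factor history. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_\infty$ the supremum norm of a function. The projection of $x$ on the centered ball of radius $k$ is $[x]_k$. Positive constants $c$ and $C$ may change from line to line. They depend only on $q,r,T$ and on the constants in the assumptions and statement at hand.

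### 2.2 Assumptions

Fix $b\in(0,1)$ and $C_0,C_1\geq1$. The forecaster knows $r$, $b$ and $C_0$.

**Assumption 1.** The $\vartheta_i$ are independent draws from a distribution $G$, and $u_{it}=\Omega_i^{1/2}e_{it}$ with $e_{it}$ independent $\mathrm N(0,I_q)$. The collections $\{\vartheta_i\}$, $\{e_{it}\}$ and $\{f_t\}$ are mutually independent. Model (1) has run since the infinite past, so that

$$
z_{it}=m_t(\vartheta_i,f)+\sum_{k\ge0}\Phi_i^ku_{i,t-k},\qquad m_t(\vartheta,f)=\sum_{k\ge0}\Phi^k(a+\Lambda f_{t-k}).\tag{2}
$$

**Assumption 2.** $G$ belongs to the set $\mathcal G$ of distributions under which

(a) $\|a\|,\|\Lambda\|,\|\Omega\|,\|\Omega^{-1}\|\le C_0$ and $\|\Phi^k\|\le C_0b^k$ for all $k\geq0$;

(b) $\mathrm E(\Lambda'\Lambda)=I_r$ and $\mathrm E(\Lambda'a)=0$.

**Assumption 3.** There are measurable functions $\rho(\vartheta)\in[-b,b]$ and $v(\vartheta)\in\mathbb R^q$, with $\|v\|\le1$ and $v'\Phi=\rho v'$, and an interval $\mathcal I\subset[-b,b]$ of length $1/C_0$, such that

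$$
\mathrm E\big[\Lambda'vv'\Lambda\,1\{\rho\in B\}\big]\succeq C_0^{-1}|B|\,I_r
$$

for every Borel set $B\subset\mathcal I$, where $|B|$ is Lebesgue measure.

**Assumption 4.** The process $\{f_t\}$ is strictly stationary and $\mathrm E\|f_t\|^4\le C_1$. Almost surely, the conditional distribution of $f_t$ given its past puts mass at most $C_1\delta$ within distance $\delta$ of any hyperplane, for every $\delta>0$.

**Assumption 5.** Either $T\ge18(q+r)+4$, or $q=1$ and $T\ge8r+6$.

Assumption 2(b) is a normalization. Whenever $\mathrm E(\Lambda'\Lambda)$ is nonsingular, it can be achieved by an affine change of the factors. Accordingly, the mean and variance of $f_t$ are unknown. No parametric form is imposed on $G$, and intercepts, slopes, loadings and variances may be dependent.

Assumption 3 is the heterogeneity condition. Since $v=0$ is allowed, it concerns only a subpopulation, which need not be known. For $q=1$ and a suitable $C_0$, it holds if $\beta_i$ has a density bounded away from zero on some interval and $\mathrm E(\lambda_i\lambda_i'\mid\beta_i)$ is uniformly positive definite there.

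Assumption 4 imposes no model on the factors and no mixing condition. It covers Gaussian ARMA and long-memory processes with nonsingular innovations, as well as nonlinear processes.

### 2.3 The oracle forecast

Given $(\vartheta_i,f)$, the vector $z_i$ is Gaussian with mean $m=(m_1',\ldots,m_T')'$ and a covariance matrix $V$ that depends on $(\Phi_i,\Omega_i)$. Denote its density by $\varphi(z;\vartheta_i,f)$. Given $f$ alone, the $z_i$ are independent with density

$$
p_{G,f}(z)=\int\varphi(z;\vartheta,f)\,dG(\vartheta).
$$

Let a bar denote a posterior mean under $(G,f)$. For example, $\bar\lambda(z)=\int\lambda\,\varphi(z;\vartheta,f)\,dG/p_{G,f}(z)$. Put $f^*=\mathrm E(f_{T+1}\mid f)$. The oracle forecast is

$$
y_i^*=\mathrm E(y_{i,T+1}\mid z_1,\ldots,z_N,f)=\bar\alpha(z_i)+\bar\beta(z_i)'z_{iT}+\bar\lambda(z_i)'f^*.\tag{3}
$$

Its MSFE, denoted $\mathrm{MSFE}^*$, does not depend on $N$. Any forecasts $\hat y_i$ computed from the panel satisfy

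$$
N^{-1}\sum_{i=1}^N\mathrm E(y_{i,T+1}-\hat y_i)^2=\mathrm{MSFE}^*+\mathcal R_N(\hat y),\qquad \mathcal R_N(\hat y)=N^{-1}\sum_{i=1}^N\mathrm E(\hat y_i-y_i^*)^2.
$$

We call $\mathcal R_N$ the regret. In particular, $\mathrm{MSFE}^*$ is a lower bound for individual, pooled, fixed effects, empirical Bayes and combination forecasts.

## 3 Estimation of presample factors

We estimate $G$ and $f$ jointly by minimum distance. The estimate used for unit $i$ is computed from the other $N-1$ units, and we suppress its dependence on $i$. Let $\hat\chi$ be the empirical characteristic function of these units, and set

$$
\tilde p(z)=(2\pi)^{-qT}\int_{\|\xi\|\le\ln N}e^{-\mathrm i\xi'z}\hat\chi(\xi)\,d\xi .
$$

For a history $f$, let $X(f)$ be the matrix with rows $(1,f_t')$, $t=2,\ldots,T$. For $R\ge1$, define

$$
\mathcal F_R=\big\{f:\ \|f_{T-k}\|\le R(1+k)\text{ for all }k\ge0,\quad X(f)'X(f)\succeq R^{-2}I_{r+1}\big\}.
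$$

Take $R=N^\kappa$, and choose $(\hat G,\hat f)\in\mathcal G\times\mathcal F_R$ so that $\|p_{\hat G,\hat f}-\tilde p\|_\infty$ is within $N^{-1/4}$ of its infimum over this set. The candidate densities form a separable set in the supremum norm, so the choice can be made measurably from a fixed countable list.

**Proposition 1.** *Suppose that Assumptions 1–5 hold. There are $\kappa,c_*>0$, depending only on $(q,r,T,b,C_0)$, with the following property. Let*

$$
L_N=T+\lfloor c_*\ln N\rfloor .
$$

*With probability at least $1-CN^{-c}$, there is an orthogonal matrix $O$ such that*

$$
\max_{0\le k<L_N}\|O\hat f_{T-k}-f_{T-k}\|\le CN^{-c}.
$$

The dates with $k\ge T$ precede the first observation, and their number grows without bound while $T$ stays fixed. The rotation $O$ is the usual indeterminacy of factor models and will not affect the forecasts.

## 4 Theoretical results on forecasting performance

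### 4.1 Forecasts based on the estimated factor history

Call a sequence of time-series predictors $g_L:(\mathbb R^r)^L\to\mathbb R^r$, $L\geq2$, *regular* if it has two properties. First, $g_L(Ox_1,\ldots,Ox_L)=Og_L(x_1,\ldots,x_L)$ for every orthogonal $O$. Second, the supremum norm and Lipschitz constant of $g_L$ are at most $L^K$ for a fixed $K$. The error of $g_L$ on an observed factor series is

$$
h(g_L)=\mathrm E\|g_L(f_{T-L+1},\ldots,f_T)-f^*\|^2 .
$$

Let $\hat\alpha,\hat\beta,\hat\lambda$ be the posterior means under $(\hat G,\hat f)$. With $L=L_N$, our forecast is

$$
\hat y_i=\hat\alpha(z_i)+\hat\beta(z_i)'z_{iT}+\hat\lambda(z_i)'g_L(\hat f_{T-L+1},\ldots,\hat f_T).\tag{4}
$$

**Proposition 2.** *Under Assumptions 1–5, for every regular sequence of predictors, the forecast (4) satisfies*

$$
\mathcal R_N(\hat y)^{1/2}\le h(g_{L_N})^{1/2}+CN^{-c}.
$$

The cost of not knowing $G$ and not observing the factors is therefore polynomially small. What remains is an ordinary time-series problem with $L_N$ observations. Since $L_N\to\infty$, that problem can be solved consistently, which gives the main result.

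**Proposition 3.** *Suppose that Assumptions 1–5 hold, with $T$ fixed.*

*(a) There is a forecast of the form (4), depending only on $(q,r,T,b,C_0)$ and the data, such that for every $G$ and every factor process satisfying the assumptions,*

$$
\lim_{N\to\infty}N^{-1}\sum_{i=1}^N\mathrm E(y_{i,T+1}-\hat y_i)^2=\mathrm{MSFE}^*.
$$

*(b) Let $\mathcal A$ be a compact set of parameters of stable Gaussian vector autoregressions of a given order $\ell\geq0$, with intercepts and nonsingular innovation covariance matrices. There is a forecast of the form (4) with*

$$
\mathcal R_N(\hat y)\le C/\ln N,
$$

*uniformly over all $G$ satisfying Assumptions 2 and 3 and all factor processes in $\mathcal A$.*

### 4.2 Limits to the gains from a larger cross-section

Proposition 2 turns a time-series predictor into a panel forecast. The next result goes in the opposite direction. Write $\mu_\lambda=\mathrm E(\lambda_i)$ and

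$$
L_N'=T+\lceil 2\ln N/\ln(1/b)\rceil .
$$

**Proposition 4.** *Suppose that Assumptions 1 and 2 hold. Let $\hat y$ be any panel forecast, possibly depending on $G$.*

*(a) There is a real function $g$ of $L_N'$ factor values, not depending on the law of the factors, such that under Assumption 4,*

$$
\Big[\mathrm E\big(g(f_{T-L_N'+1},\ldots,f_T)-\mu_\lambda'f^*\big)^2\Big]^{1/2}\le\mathcal R_N(\hat y)^{1/2}+CN^{-1/2}.
$$

*(b) If the $f_t$ are independent $\mathrm N(\tau,I_r)$ with $\tau$ unknown, then*

$$
\sup_{\|\tau\|\le1}\mathcal R_N(\hat y)^{1/2}\ge\frac{\|\mu_\lambda\|}{(L_N'+\pi^2)^{1/2}}-CN^{-1/2}.
$$

Suppose that $\mathcal A$ contains the processes in part (b), and that some $G$ satisfying Assumptions 2 and 3 has $\mu_\lambda\ne0$, as is the case when $C_0$ is large enough. Under Assumptions 1 and 5, Propositions 3(b) and 4(b) then give, for all large $N$,

$$
\frac{c}{\ln N}\le\inf_{\hat y}\ \sup_{G,\,\mathcal A}\ \mathcal R_N(\hat y)\le\frac{C}{\ln N}.
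$$

In this sense, $N$ heterogeneous units are worth order $\ln N$ additional periods.

### 4.3 A comparison with homogeneous and grouped dynamics

Some condition like Assumption 3 is needed for Proposition 3.

**Proposition 5.** *Let $q=1$ and suppose that Assumptions 1 and 2 hold. Suppose that $\beta_i$ takes only the distinct values $b_1,\ldots,b_J$, and that the $f_t$ are independent $\mathrm N(\tau,I_r)$ with $\tau$ unknown. Then, for every $N$ and every forecast, even one that uses $G$,*

$$
\sup_{\|\tau\|\le1}\mathcal R_N(\hat y)\ge\frac{\|\mu_\lambda\|^2}{T_J+\pi^2},\qquad T_J=T-1+\sum_{j=1}^J\frac{1+b_j}{1-b_j}.
$$

The model in this proposition is a dynamic panel with intercepts $\alpha_i+\lambda_i'\tau$ and errors that are serially independent but correlated across units. With a common autoregressive coefficient, or with finitely many groups, part of the error in the estimated intercepts survives any amount of pooling. Under Assumptions 3 and 5, Proposition 3 removes it. Heterogeneity in dynamics, which is a cost of pooling in Pesaran, Pick and Timmermann (2024), is here what allows the cross-section to eliminate this part of estimation uncertainty.

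## 5 Conclusion

In the Gaussian dynamic panel studied here, strong common factors do not prevent asymptotically optimal forecasting with a fixed number of periods. When autoregressive roots are spread over an interval, the cross-section reveals order $\ln N$ presample factor values, and the oracle MSFE is attainable without a model for the factors. In a panel AR(1) with finitely many roots and a nonzero mean loading, the worst-case regret does not vanish.

These results describe what the data contain. The convergence is slow, the constants and thresholds on $T$ are not optimized, and we make no claim about the numerical performance of the estimator. The proofs use Gaussian idiosyncratic errors and coefficients that were already in force before the sample began. If initial values were drawn independently of the factors, there would be no presample information to recover.

# Mathematical appendix

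## A Lemmas

We use two results from complex analysis.

**(F1)** *Uniform Bernstein–Walsh–Siciak theorem* (Siciak, 1962; Pleśniak, 1972). Let $\mathcal K\subset\mathbb R^D$ be compact and let $U\subset\mathbb C^D$ be an open neighborhood of it. There are $C$ and $\varrho<1$ such that every holomorphic $\psi$ with $|\psi|\le M$ on $U$ is within $CM\varrho^n$, uniformly on $\mathcal K$, of a polynomial of degree at most $n$, for every $n\ge0$.

**(F2)** *Two-constants theorem* (Ransford, 1995, Section 4.3). Let $0<b<\bar b$ and $l>0$. There is $\theta\in(0,1)$ with the following property. If $F$ is holomorphic with $|F|\le M$ on $\{|s|<\bar b\}$, and $|F|\le\omega$ on a subinterval of $[-b,b]$ of length $l$, then $|F|\le\omega^\theta M^{1-\theta}$ on $\{|s|\le\bar b/2\}$.

Set $\bar b=(1+b)/2$. Let $\mathcal P$ be the compact set of pairs $(\Phi,\Omega)$ allowed by Assumption 2(a). Let $U$ be its open neighborhood of radius $(\bar b-b)/C_0$ among pairs of complex matrices. For $\Phi$ in $\mathcal P$, using the vector norm $\sup_k b^{-k}\|\Phi^kx\|$ gives $\|(\Phi+\Delta)^k\|\le C_0(b+C_0\|\Delta\|)^k$. Hence $\|\Phi^k\|\le C_0\bar b^k$ throughout $U$. The entries of $V$ are therefore bounded and holomorphic on $U$. On $\mathcal P$, the eigenvalues of $V$ lie in $[c,C]$.

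Lemmas 1–3 are deterministic and take Assumption 5 as given. Fix $R\ge1$ and any two pairs $(G,f)$ and $(\hat G,\hat f)$ in $\mathcal G\times\mathcal F_R$ whose densities $p$ and $\hat p$ satisfy

$$
\|p-\hat p\|_\infty\le\epsilon,\qquad 0<\epsilon\le1.
$$

Let $\Pi$ and $\hat\Pi$ be the distributions of $(m,\Phi,\Omega)$ that they induce. Write $\varphi(z)$ for the $\mathrm N(m,V)$ density. Under both distributions, $\|m\|\le CR$. The constants in these lemmas depend only on $(q,r,T,b,C_0)$.

Let $\mathcal S$ be the space of pairs $S=(S_0,S_1)$ of real $q\times q$ matrices with $S_0$ symmetric. With $H=\Omega^{-1}$, define

$$
\eta_0=H+\Phi'H\Phi,\qquad\eta_1=H\Phi,\qquad\langle\eta,S\rangle=\tfrac12\operatorname{tr}(\eta_0S_0)-\operatorname{tr}(\eta_1S_1).
$$

**Lemma 1.** *There is a convex cone $\mathcal C\subset\mathcal S$ with nonempty interior, depending only on $(q,r,T)$, such that*

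$$
\Big|\int e^{-\langle\eta,S\rangle}\varphi(z)\,d(\Pi-\hat\Pi)\Big|\le\epsilon\qquad\text{for all }z\in\mathbb R^{qT}\text{ and }S\in\mathcal C.
$$

*Proof.* In this proof, subscripts on $z$ denote dates. Up to a factor that depends on $z$ only through $z_1$,

$$
\varphi(z;\vartheta,f)=\exp\Big\{-\tfrac12\sum_{t=2}^T\|H^{1/2}(z_t-\Phi z_{t-1}-a-\Lambda f_t)\|^2\Big\}.
$$

Call a path $w=(w_1,\ldots,w_T)$ *neutral* if $w_1=w_T=0$ and

$$
\sum_{t=2}^Tw_t(1,f_t',\hat f_t')=\sum_{t=2}^Tw_{t-1}(1,f_t',\hat f_t')=0 .
$$

Put $S(z)=(\sum_{t=1}^Tz_tz_t',\ \sum_{t=2}^Tz_{t-1}z_t')$. Expanding the squares shows that, for neutral $w$,

$$
\varphi(z+w)=\varphi(z)\exp\{-\langle\eta,S(z+w)-S(z)\rangle\}
$$

for every $\vartheta$ and under both histories. If $S(z+w)-S(z)=S$, the integral in the lemma therefore equals $(p-\hat p)(z+w)$. It remains to find such a $w$ for every $S$ in a suitable cone.

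*Case 1: $T\ge18(q+r)+4$.* Let $n=6(q+r)+1$ and $t_j=3j-1$ for $j=1,\ldots,n$, so that $t_n+2\le T$. Consider the constant 1, the entries of $z_{t_j+k}$ for $-1\le k\le2$, and the entries of $f_{t_j+k}$ and $\hat f_{t_j+k}$ for $0\le k\le2$. As functions of $j$, these are $1+4q+6r=n-2q$ vectors in $\mathbb R^n$. Choose an $n\times2q$ matrix with orthonormal columns orthogonal to all of them, and denote its rows by $W_j'$.

For any $2q\times q$ matrices $A$ and $B$, set $w_{t_j}=A'W_j$ and $w_{t_j+1}=B'W_j$, with $w_t=0$ at all other dates. Then $w$ is neutral, and all cross-products between $w$ and $z$ in $S(z+w)$ vanish. Thus

$$
S(z+w)-S(z)=(A'A+B'B,\ A'B).
$$

The matrix $(A,B)'(A,B)$ ranges over all positive semidefinite $2q\times2q$ matrices. The attainable pairs are the image of that cone under a linear map onto $\mathcal S$, so they form a convex cone with nonempty interior.

*Case 2: $q=1$ and $T\ge8r+6$.* Now $S(z)=(z'z,z'Jz)$, where $J$ has entries $1/2$ next to the diagonal and zeros elsewhere. The compression of $J$ to $\{w:w_1=w_T=0\}$ has eigenvalues $\cos(\pi j/(T-1))$, $j=1,\ldots,T-2$. Neutral paths form a subspace $\mathcal W$ of codimension at most $4r+1$ in this space. By interlacing, the compression of $J$ to $\mathcal W$ has unit eigenvectors $w_\pm$ with eigenvalues $\gamma_+\ge\gamma$ and $\gamma_-\le-\gamma$, where

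$$
\gamma=\cos\frac{\pi(4r+2)}{T-1}>0 .
$$

Write $z=z^\perp+z^\parallel$ with $z^\parallel\in\mathcal W$ and $z^\perp\perp\mathcal W$, and fix $S_0>0$. The equation $2s\,w_+'z^\parallel+s^2=S_0$ has a root $s$ of each sign. Adding $sw_+$ to $z$ raises $z'z$ by $S_0$ and changes $z'Jz$ by

$$
\gamma_+S_0+2s\,w_+'Jz^\perp .
$$

For one of the two roots this change is at least $\gamma S_0$. In the same way, $w_-$ gives a change of at most $-\gamma S_0$.

The $w\in\mathcal W$ that raise $z'z$ by $S_0$ form a sphere, which is connected because $\dim\mathcal W\ge2$. Every intermediate change in $z'Jz$ is therefore attained, and we can take $\mathcal C=\{(S_0,S_1):|S_1|\le\gamma S_0\}$. ∎

**Lemma 2.** *Let $Q(m,\Phi,\Omega)$ be a polynomial of degree at most two in $m$ whose coefficients are holomorphic and bounded by $M$ on $U$. Then*

$$
\int\Big|\int Q\,\varphi(z)\,d(\Pi-\hat\Pi)\Big|\,dz\le CMR^C\epsilon^c .
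$$

*In particular, $|\int Q\,d(\Pi-\hat\Pi)|$ satisfies the same bound.*

*Proof.* First let $Q=\psi(\Phi,\Omega)$ be free of $m$. On $\mathcal P$, the matrix

$$
\eta_0-\eta_1e^{-\mathrm i\omega}-\eta_1'e^{\mathrm i\omega}=(I-\Phi'e^{\mathrm i\omega})H(I-\Phi e^{-\mathrm i\omega})
$$

is nonsingular for all real $\omega$. The Fourier coefficients of its inverse are the autocovariances $\Gamma_k$ of the idiosyncratic component in (2), and they are holomorphic in $\eta$ near the image of $\mathcal P$. Since $\Phi=\Gamma_1\Gamma_0^{-1}$ and $\Omega=\Gamma_0-\Phi\Gamma_0\Phi'$, the pair $(\Phi,\Omega)$ is a holomorphic function of $\eta$ there.

Choose a basis $S^{(1)},\ldots,S^{(D)}$ of $\mathcal S$ inside $\mathcal C$, and put $x_j=\exp\{-\langle\eta,S^{(j)}\rangle\}$. As $(\Phi,\Omega)$ ranges over $\mathcal P$, the vector $x$ ranges over a compact subset of $(0,\infty)^D$, and $\eta$ is linear in $\ln x$. Enlarge this set slightly to a compact $\mathcal K\subset\mathbb R^D$ with nonempty interior. Then $\psi$, as a function of $x$, is holomorphic and bounded by $M$ on a fixed complex neighborhood of $\mathcal K$.

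Let $P_n$ be the polynomial given by (F1). It is bounded by $CM$ on a fixed cube in $\mathcal K$. Expanding it in products of Chebyshev polynomials on that cube shows that the absolute values of its monomial coefficients sum to at most $C^{n+1}M$. Every monomial in $x$ equals $e^{-\langle\eta,S\rangle}$ for some $S\in\mathcal C$. By Lemma 1 and $\varphi\le C$, the function

$$
D_\psi(z)=\int\psi\,\varphi(z)\,d(\Pi-\hat\Pi)
$$

satisfies $\|D_\psi\|_\infty\le CM(\varrho^n+C^n\epsilon)$. Taking $n=\lfloor c\ln(1/\epsilon)\rfloor$ with $c$ small gives

$$
\|D_\psi\|_\infty\le CM\epsilon^c.\tag{A.1}
$$

The derivatives of $D_\psi$ up to order three are bounded by $CM$. Finite differences with step $\epsilon^{c/3}$ show that its first and second derivatives also satisfy (A.1), with $c/3$ in place of $c$. Now use the identities

$$
(m-z)\varphi=V\nabla\varphi,\qquad(m-z)(m-z)'\varphi=V(\nabla^2\varphi)V+V\varphi,
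$$

and absorb the entries of $V$ into $\psi$. Writing $m=z+(m-z)$, we obtain, for general $Q$,

$$
\Big|\int Q\,\varphi(z)\,d(\Pi-\hat\Pi)\Big|\le CM(1+\|z\|^2)\epsilon^c .
$$

Because $\|m\|\le CR$, the left side is also at most $CMR^2\exp\{-c(\|z\|-CR)_+^2\}$. Integrating the geometric mean of the two bounds over $z$ proves the first claim. The second follows from $\int\varphi(z)\,dz=1$. ∎

**Lemma 3.** *If $G$ satisfies Assumption 3, there is an orthogonal matrix $O$ such that*

$$
\|O\hat f_{T-k}-f_{T-k}\|\le4^kCR^C\epsilon^c\quad\text{for all }k\ge0,\tag{A.2}
$$

*and*

$$
\int\big(\|\hat a-\bar a\|+\|\hat\Phi-\bar\Phi\|+\|\hat\Lambda-\bar\Lambda O\|\big)(z)\,p(z)\,dz\le CR^C\epsilon^c.\tag{A.3}
$$

*Here bars and hats denote posterior means under $(G,f)$ and $(\hat G,\hat f)$, respectively.*

*Proof.* Call a quantity *small* if its norm is at most $CR^C\epsilon^c$. Let $X=X(f)$ and $\hat X=X(\hat f)$. Both have a first column of ones, so

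$$
X'\hat X(\hat X'\hat X)^{-1}=\begin{pmatrix}1&0\\ d&A\end{pmatrix},\qquad\|d\|+\|A\|\le CR^2 .
$$

Define the $q\times(r+1)$ matrix function

$$
\Xi(m,\Phi)=(m_2-\Phi m_1,\ \ldots,\ m_T-\Phi m_{T-1})\,\hat X(\hat X'\hat X)^{-1}.
$$

By (2), $m_t-\Phi m_{t-1}$ equals $a+\Lambda f_t$ under $\Pi$ and $a+\Lambda\hat f_t$ under $\hat\Pi$. Hence

$$
\Xi=(a,\Lambda)\ \text{ under }\hat\Pi,\qquad\Xi=(a+\Lambda d,\ \Lambda A)\ \text{ under }\Pi.\tag{A.4}
$$

*Step 1: the rotation.* Apply Lemma 2 to the entries of $\Xi'\Xi$. Both $G$ and $\hat G$ satisfy Assumption 2(b), so (A.4) shows that $A'A-I_r$ and $A'd$ are small. Let $A=O(A'A)^{1/2}$ be a polar decomposition. Then

$$
\|A-O\|\le\|A'A-I_r\|,\qquad\|d\|\le\|A'd\|+\|A-O\|\,\|d\|.
$$

Using $\|d\|\le CR^2$ on the right side, we find that $A-O$ and $d$ are small.

*Step 2: the history.* Consider

$$
Q_0(m,\Phi)=m_T-\sum_{k\ge0}\Phi^k\,\Xi(m,\Phi)\,(1,\hat f_{T-k}')'.
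$$

It is linear in $m$, with coefficients that are holomorphic and bounded by $CR^2$ on $U$. By (2) and (A.4), $Q_0=0$ under $\hat\Pi$. Under $\Pi$,

$$
Q_0=\sum_{k\ge0}\Phi^k\Lambda\delta_k,\qquad\delta_k=f_{T-k}-d-A\hat f_{T-k}.
$$

Lemma 2, applied to $Q_0'Q_0$, shows that $\int\|Q_0\|^2d\Pi$ is small.

Let $\delta(s)=\sum_{k\ge0}s^k\delta_k$. Since $v'\Phi=\rho v'$, we have $v'Q_0=v'\Lambda\,\delta(\rho)$ under $\Pi$. Assumption 3 gives

$$
\int_{\mathcal I}\|\delta(s)\|^2ds\le C_0\int\big(v'\Lambda\,\delta(\rho)\big)^2dG\le C_0\int\|Q_0\|^2d\Pi .
$$

We also have $\|\delta_k\|\le CR^3(1+k)$, so $\delta$ and its derivative are bounded by $CR^3$ on $\{|s|<\bar b\}$. A function with this Lipschitz constant and a small $L^2(\mathcal I)$ norm is uniformly small on $\mathcal I$. By (F2), applied to each coordinate, $\delta$ is uniformly small on $\{|s|\le\bar b/2\}$.

As $\bar b/2\ge1/4$, Cauchy's inequalities give $\|\delta_k\|\le4^kCR^C\epsilon^c$. Step 1 and the bound $\|\hat f_{T-k}\|\le R(1+k)$ now yield (A.2).

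*Step 3: the posterior means.* Let $Q$ be an entry of $\Phi$ or of $\Xi$, with posterior means $\bar Q(z)$ under $\Pi$ and $\hat Q(z)$ under $\hat\Pi$. Then

$$
(\bar Q-\hat Q)\,p=\int Q\,\varphi\,d(\Pi-\hat\Pi)-\hat Q\,(p-\hat p).
$$

By (A.4), $|\hat Q|\le C$. Lemma 2, applied to $Q$ and to the constant 1, shows that $\int|\bar Q-\hat Q|\,p\,dz$ is small. By Step 1, $\Xi-(a,\Lambda O)$ is uniformly small under $\Pi$. This proves (A.3). ∎

**Lemma 4.** *Suppose that Assumptions 1, 2, 4 and 5 hold, and let $R=N^\kappa$ for a fixed $\kappa>0$. The event*

$$
\mathcal E=\{f\in\mathcal F_R,\ \|\tilde p-p_{G,f}\|_\infty\le N^{-1/4}\}
$$

*has probability at least $1-CN^{-c}$.*

*Proof.* Given $f$, the characteristic function of $p_{G,f}$ is bounded in modulus by $e^{-c\|\xi\|^2}$. The empirical characteristic function estimates it with mean absolute error at most $(N-1)^{-1/2}$ at each $\xi$. Fourier inversion gives

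$$
\mathrm E\|\tilde p-p_{G,f}\|_\infty\le C(\ln N)^{qT}N^{-1/2},
$$

and Markov's inequality bounds the probability that the second condition fails.

By Chebyshev's inequality, $\|f_{T-k}\|>R(1+k)$ for some $k$ with probability at most $CR^{-2}$.

Finally, let $X_0$ consist of the first $r+1$ rows of $X(f)$. Then $|\det X_0|$ is the product, over $j=1,\ldots,r$, of the distances from $f_{2+j}$ to the affine hull of $f_2,\ldots,f_{1+j}$. Each hull lies in a hyperplane determined by the past. For $M\ge1$, Assumption 4 implies that, outside an event of probability $C/M$, all these distances exceed $1/M$ and $\|X_0\|\le M$. The smallest singular value of $X(f)$ is then at least

$$
|\det X_0|/\|X_0\|^r\ge M^{-2r}.
$$

Take $M=R^{1/(2r)}$. ∎

## B Proofs of the propositions

### B.1 Proof of Proposition 1

We may assume $N\ge81$, by enlarging $C$. On $\mathcal E$ the true pair $(G,f)$ is a candidate in the minimization, so

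$$
\|p_{\hat G,\hat f}-p_{G,f}\|_\infty\le\epsilon:=3N^{-1/4}\le1.
$$

Write the bound in Lemma 3 as $CR^{C_2}\epsilon^{c_2}$, and set

$$
\kappa=\frac{c_2}{8C_2},\qquad c_*=\frac{c_2}{16\ln4}.
$$

The bound is then at most $CN^{-c_2/8}$, while $4^{L_N}\le4^TN^{c_2/16}$. The result follows from (A.2) and Lemma 4. ∎

### B.2 Proof of Proposition 2

Write $L=L_N$, and let $g(f)$ denote $g_L$ evaluated at the last $L$ entries of a history $f$. By (3) and (4),

$$
\hat y_i-y_i^*=\bar\lambda'\{g(f)-f^*\}+\Delta_i,
$$

where

$$
\Delta_i=(\hat\alpha-\bar\alpha)+(\hat\beta-\bar\beta)'z_{iT}+\hat\lambda'g(\hat f)-\bar\lambda'g(f).
$$

Jensen's inequality gives $\mathrm E(\bar\lambda\bar\lambda'\mid f)\preceq\mathrm E(\lambda\lambda')\preceq\mathrm E(\Lambda'\Lambda)=I_r$. The first term in the decomposition therefore has second moment at most $h(g_L)$.

On $\mathcal E$, let $O$ be the matrix in Lemma 3. Since $Og(\hat f)=g(O\hat f)$,

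$$
\hat\lambda'g(\hat f)-\bar\lambda'g(f)=(\hat\lambda'-\bar\lambda'O)\,g(\hat f)+\bar\lambda'\{g(O\hat f)-g(f)\}.
$$

Let $\Psi(z)$ be the sum of the three norms in (A.3). Regularity of $g_L$ and the bound in B.1 give

$$
|\Delta_i|\le C(L^K+\|z_{iT}\|)\Psi(z_i)+CL^{K+1}N^{-c}\qquad\text{on }\mathcal E.
$$

The event $\mathcal E$ and the function $\Psi$ depend only on $f$ and the other units. Given these, $z_i$ has density $p_{G,f}$. As $\Psi\le C$, (A.3) implies $\mathrm E[\Psi(z_i)^41_{\mathcal E}]\le CN^{-c}$.

Off $\mathcal E$, we use $|\Delta_i|\le C(L^K+\|z_{iT}\|)$. Since $\mathrm E\|z_{iT}\|^4\le C$ and $L\le C\ln N$, the Cauchy–Schwarz inequality and Lemma 4 give $\mathrm E\Delta_i^2\le CN^{-c}$. The triangle inequality in $L^2$ completes the proof. ∎

### B.3 Proof of Proposition 3

By Proposition 2, it suffices to construct regular predictors with $h(g_L)\to0$ for part (a), and with $h(g_L)\le C/L$ for part (b). We may set $g_L=0$ for finitely many $L$.

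*Part (a).* For each number of lags, take a countable family of Lipschitz, compactly supported, $\mathbb R^r$-valued functions that is uniformly dense among the continuous compactly supported ones. List all these functions as $\psi_1=0,\psi_2,\ldots$. Insert zero functions where necessary, so that $\psi_j$ uses at most $j$ lags and has supremum norm and Lipschitz constant at most $j$. By martingale convergence, for any process the variables $\psi_j(f_T,f_{T-1},\ldots)$ are dense among the square-integrable functions of $f$.

Let $n=\lfloor L/2\rfloor$ and $k=\lfloor n^{1/4}\rfloor$. For $s=0,\ldots,n-1$, let $g^{(s)}$ be the weighted average of $\psi_j(f_T,f_{T-1},\ldots)$, $j\le k$, with weights proportional to

$$
\exp\Big\{-\frac1{8k^2}\sum_{t=T-s+1}^T\big\|[f_t]_k-\psi_j(f_{t-1},f_{t-2},\ldots)\big\|^2\Big\}.
$$

Put $\tilde g_L=n^{-1}\sum_sg^{(s)}$. It uses at most $L$ observations, and its supremum norm and Lipschitz constant are polynomial in $L$.

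For $\|y\|\le k$, the function $x\mapsto\exp\{-\|x-y\|^2/(8k^2)\}$ is concave on the ball of radius $k$. The exponentially weighted average forecaster therefore has cumulative loss at most $8k^2\ln k$ above that of each of its $k$ experts, on every sequence (Cesa-Bianchi and Lugosi, 2006, Chapter 3). By stationarity, $\mathrm E\|g^{(s)}-[f_{T+1}]_k\|^2$ is that forecaster's expected loss in round $s+1$. Averaging over $s$ and using convexity,

$$
\mathrm E\|\tilde g_L-[f_{T+1}]_k\|^2\le\min_{j\le k}\mathrm E\|\psi_j-[f_{T+1}]_k\|^2+\frac{8k^2\ln k}{n}.
$$

Subtracting the expected conditional variance from both sides allows us to replace $[f_{T+1}]_k$ by $\mathrm E([f_{T+1}]_k\mid f)$. The latter converges to $f^*$ in $L^2$. Hence $h(\tilde g_L)\to0$ for every stationary square-integrable process. The choice $j=1$ also shows that $h(\tilde g_L)\le C(1+\mathrm E\|f_t\|^2)$.

Finally, average over the Haar probability measure on the orthogonal group:

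$$
g_L(x_1,\ldots,x_L)=\int O'\tilde g_L(Ox_1,\ldots,Ox_L)\,dO.
$$

This sequence is regular. By Jensen's inequality, $h(g_L)$ is at most the average over $O$ of the error of $\tilde g_L$ for the process $\{Of_t\}$. That average tends to zero by dominated convergence.

*Part (b).* Write $f_t=Bw_t+\nu_t$, where $w_t=(1,f_{t-1}',\ldots,f_{t-\ell}')'$ and $\nu_t$ is the innovation. Replace each observation by its projection on the ball of radius $L$. Let $\hat\Gamma$ and $\hat S$ be the resulting averages of $w_tw_t'$ and $f_tw_t'$ over the last $L-\ell$ dates, and set

$$
g_L=\big[\hat S(\hat\Gamma+L^{-1}I)^{-1}w_{T+1}\big]_L .
$$

This sequence is regular.

All the following bounds are uniform over $\mathcal A$. Without the projections, the entries of $\hat\Gamma-\mathrm E(w_tw_t')$ and of the average $\hat Z$ of $\nu_tw_t'$ are centered Gaussian polynomials of degree at most two. Their variances are $O(L^{-1})$, because autocovariances decay geometrically. By the equivalence of moments of such polynomials, their eighth moments are $O(L^{-4})$. Moreover, $\mathrm E(w_tw_t')\succeq cI$.

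Thus, outside an event of probability $O(L^{-4})$, no observation is altered by the projection and $\hat\Gamma\succeq cI$. In that case,

$$
\|\hat S(\hat\Gamma+L^{-1}I)^{-1}-B\|=\|(\hat Z-L^{-1}B)(\hat\Gamma+L^{-1}I)^{-1}\|\le C(\|\hat Z\|+L^{-1}).
$$

Since $f^*=Bw_{T+1}$, it follows that

$$
\|g_L-f^*\|\le C(\|\hat Z\|+L^{-1})\|w_{T+1}\|+(\|f^*\|-L)_+ .
$$

The right side has second moment $O(L^{-1})$. On the exceptional event, the bound $\|g_L-f^*\|\le L+\|f^*\|$ contributes $O(L^{-2})$. Hence $h(g_L)\le C/L$. ∎

### B.4 Proof of Proposition 4

Define $\zeta(f)=\int\{\alpha+\beta'm_T(\vartheta,f)\}\,dG$. By iterated expectations,

$$
\mathrm E(y_i^*\mid f)=\zeta(f)+\mu_\lambda'f^*.\tag{B.1}
$$

*Part (a).* Let $Y(f)$ be the expectation of $N^{-1}\sum_i[\hat y_i]_N$ when the panel is generated from the history $f$. Neither $Y$ nor $\zeta$ involves the law of the factors. Since $\mathrm E(y_i^*)^4\le C$, we have $\mathrm E(y_i^*-[y_i^*]_N)^2\le CN^{-2}$. Jensen's inequality and (B.1) give

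$$
\big[\mathrm E\{Y(f)-\zeta(f)-\mu_\lambda'f^*\}^2\big]^{1/2}\le\mathcal R_N(\hat y)^{1/2}+CN^{-1}.\tag{B.2}
$$

Let $f^\circ$ agree with $f$ at the last $L_N'$ dates and equal zero at earlier dates. Because $b^{L_N'-T}\le N^{-2}$, equation (2) implies, for every $\vartheta$,

$$
\|m(\vartheta,f)-m(\vartheta,f^\circ)\|\le CN^{-2}\xi,\qquad\xi=\sum_{k\ge0}b^k\|f_{T-L_N'-k}\|,\qquad\mathrm E\xi^2\le C .
$$

Given $\vartheta_1,\ldots,\vartheta_N$, the panels generated by $f$ and $f^\circ$ are Gaussian with the same covariance matrix, whose eigenvalues are bounded below. Their means differ in norm by at most $CN^{-3/2}\xi$. Their total variation distance is therefore at most $CN^{-3/2}\xi$, and this remains true after integrating over the coefficients. Consequently,

$$
|Y(f)-Y(f^\circ)|\le CN^{-1/2}\xi,\qquad|\zeta(f)-\zeta(f^\circ)|\le CN^{-2}\xi .
$$

By (B.2), the function $g=Y(f^\circ)-\zeta(f^\circ)$ has the required property.

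*Part (b).* Here $f^*=\tau$, and Assumption 4 holds with $C_1$ depending only on $r$. We may assume $\mu_\lambda\ne0$. Let $\tau=s\mu_\lambda/\|\mu_\lambda\|$, and give $s$ the prior density $\cos^2(\pi s/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. In a Gaussian location experiment with Fisher information $n$ for $s$, the van Trees inequality (Gill and Levit, 1995) bounds the Bayes mean squared error of any estimator of $s$ below by $(n+\pi^2)^{-1}$. Hence every estimator $g$ of $\mu_\lambda'\tau$ satisfies

$$
\sup_{\|\tau\|\le1}\mathrm E(g-\mu_\lambda'\tau)^2\ge\frac{\|\mu_\lambda\|^2}{n+\pi^2}.\tag{B.3}
$$

Apply this, with $n=L_N'$, to the function in part (a). ∎

### B.5 Proof of Proposition 5

We may assume that the regret is finite for all $\|\tau\|\le1$. By (2), for $G$-almost every $\vartheta$, the mean $m(\vartheta,f)$ depends on $f$ only through

$$
Z=\Big(f_2,\ldots,f_T,\ \sum_{k\ge0}b_1^kf_{1-k},\ \ldots,\ \sum_{k\ge0}b_J^kf_{1-k}\Big).
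$$

Hence $g=\mathrm E(N^{-1}\sum_i\hat y_i\mid f)-\zeta(f)$ is a function of $Z$ that does not involve $\tau$. By (B.1) and Jensen's inequality,

$$
\mathrm E(g-\mu_\lambda'\tau)^2\le\mathcal R_N(\hat y).
$$

To compute the information in $Z$, use the Takenaka–Malmquist functions

$$
\psi_j(s)=\frac{(1-b_j^2)^{1/2}}{1-b_js}\prod_{l<j}\frac{s-b_l}{1-b_ls}=\sum_{k\ge0}\psi_{jk}s^k,\qquad j=1,\ldots,J.
$$

Their coefficient sequences are orthonormal and span the same space as the sequences $(b_j^k)_{k\ge0}$; see Ninness and Gustafsson (1997). The last $J$ components of $Z$ are therefore an invertible linear transformation of the vectors $\sum_k\psi_{jk}f_{1-k}$, $j=1,\ldots,J$. These vectors are independent $\mathrm N(\psi_j(1)\tau,I_r)$, and they are independent of $f_2,\ldots,f_T$.

Since $\psi_j(1)^2=(1+b_j)/(1-b_j)$, the Fisher information for $\tau$ in $Z$ is $T_JI_r$. The result follows from (B.3) with $n=T_J$. ∎
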